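# Approximation Schemes for $k$-Partite Ranking and Kemeny Aggregation in Time $2^{\tilde O(1/\varepsilon)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

With two ratings, sorting by class probability gives an optimal ranking. With four or more, pairwise preferences can form cycles and sorting can fail. We study what it then costs to come within $\varepsilon$ of the optimum. For any number of ratings and any monotone misranking costs in $[0,1]$, we convert class probabilities into a randomized ranking function of excess error $\varepsilon$, using $O(\varepsilon^{-2}\log(1/\varepsilon))$ unlabeled instances. For Kemeny aggregation of complete rankings, we give a randomized $(1+\varepsilon)$-approximation. Both algorithms take time $2^{\tilde O(1/\varepsilon)}$ times a polynomial; the best earlier bound we know for Kemeny aggregation is $2^{\tilde O(1/\varepsilon^6)}$. Under the randomized Exponential Time Hypothesis, our exponent is optimal up to logarithmic factors, both for Kemeny aggregation and for the unweighted $k$-partite error with $k$ part of the input. For that error with $k\ge4$, the number of unlabeled instances is optimal up to one logarithm.

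## 1 Introduction

A librarian has a model that predicts how readers will rate each book on a nine-point scale, and wants to turn its predictions into a reading list. According to the model, three books have ratings uniform on $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$. The first is rated above the second with probability $5/9$. The same holds for the second against the third, and for the third against the first. Every list violates one of these preferences, and the best one to violate depends on how many books of each kind the library holds. Even a perfect model leaves the librarian with a problem to solve.

The quality of a list can be measured by the $k$-partite ranking error of Rajaram and Agarwal [19], which charges $(m-l)^\alpha$ for misordering instances with ratings $l<m$. For $\alpha=0$, minimizing it amounts to maximizing the concordance index. Their generalization bounds compare the empirical and expected errors of a learned function. We ask how much data and computation are needed to approach the *smallest possible* expected error.

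We answer this in two settings. In the first, instances come from an unknown distribution. Theorem 1 reduces ranking to probability estimation, with no assumption on the distribution, using a number of unlabeled instances that does not depend on $k$. In the second, a finite list is given and its ratings may be dependent. If ratings are never tied and $\alpha=0$, this is Kemeny aggregation, and Theorem 2 achieves relative error $\varepsilon$. Theorems 3 and 4 give the lower bounds.

Optimal $k$-partite ranking functions are known under monotone likelihood ratios [6], and for $k\le3$ or special costs, including $\alpha=1$ [20]. Nowak-Vila et al. [17] showed that the maximizer of the concordance index can depend on the distribution of instances, and gave a consistent method that is expensive at prediction time. Usunier et al. [21] asked what unlabeled data can contribute to ranking.

For general weighted tournaments, additive approximation schemes appear in [4, 10], the latter with running time $2^{\tilde O(1/\varepsilon^2)}$. Kenyon-Mathieu and Schudy [13] obtained relative error $\varepsilon$; their full version takes time $2^{\tilde O(1/\varepsilon^6)}$, up to polynomial factors. Our improvements use the fact that the preferences come from ratings or rankings, and are not claimed for general tournaments.

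Section 2 develops properties of the error. Sections 3 and 4 give the algorithms, and Section 5 the lower bounds.

## 2 Ranking Error and Rank Tables

Write $[k]=\{1,\dots,k\}$ and $[0]=\emptyset$; $\log$ has base 2. Examples $(x,y)\in\mathcal X\times[k]$ are independent and identically distributed, and $\eta(x)$ is the law of $y$ given $x$. A ranking function may be randomized, in which case it draws each score independently.

**Definition 1 (Expected error).** *A cost $c:[k]^2\to[0,1]$ with $c(l,m)=0$ for $l\ge m$ is* monotone *if it is non-increasing in $l$ and non-decreasing in $m$. The error of $f$ is*
$$R(f)=\mathbf E\Big[c(y,y')\big(\mathbf I_{\{f(x')<f(x)\}}+\tfrac12\mathbf I_{\{f(x')=f(x)\}}\big)\Big],$$
*and $R^*$ is its infimum over all ranking functions.*

All costs below are monotone. For $c_\alpha(l,m)=((m-l)/(k-1))^\alpha$, $l<m$, this is the expected error of [19] at the true class probabilities, multiplied by $(k-1)^{-\alpha}\mathbf P(y<y')$.

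**Definition 2 (Rank table).** *The* rank table *$P_f$ is the law of $(f(x),y)$. For a signed measure on score–rating pairs, let*
$$\|\mu\|=\sup_{t,l}\big|\mu\{\text{score}\le t,\ \text{rating}\le l\}\big|.$$

The error depends only on the table, so we also write $R(P)$.

**Lemma 1.** $|R(P)-R(P')|\le4\|P-P'\|$.

*Proof.* Replace $P$ by $P'$ in one of the two examples at a time. With the other example fixed, the integrand is an average of indicators of rectangles. Each rectangle is a lower ray in one coordinate times an upper ray in the other, so its two probabilities differ by at most $2\|P-P'\|$. ∎

**Lemma 2.** *Let $\nu$ be a measure of mass at most 1 on $I$, where $I$ is $[k]$ or $(-\infty,\infty]$. For each integer $T\ge1$ there is a set $Q\subseteq I$ of at most $T$ points, containing $\max I$, such that*
$$\nu\{y:y\le t<\bar y\}\le1/T\quad\text{for all }t,$$
*where $\bar y$ is $y$ rounded up to $Q$.*

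*Proof.* For $0<j<T$, include the first point, if any, at which the distribution function reaches $j/T$. The displayed set is an interval ending at $t$ on which no new level $j/T$ is reached. ∎

By these two lemmas, restricting scores to $[T]$ increases the optimal error by at most $4/T$.

**Lemma 3.** *Let $T=2^h$ and $0<u\le1$. The measures of mass at most 1 on $[T]^2$ are covered by at most $2^{2(h+1)^5/u}$ explicit sets of diameter at most $u$, each defined by $O(T^2)$ linear inequalities.*

*Proof.* There are fewer than $4T^2$ products of two dyadic intervals. For each such rectangle $E$, record $a_E=\lfloor(h+1)^2\mu(E)/u\rfloor$. Each point lies in $(h+1)^2$ rectangles, so $\sum_Ea_E\le(h+1)^4/u$. The number of possible records is therefore at most $(4T^2)^{(h+1)^4/u}$.

A record defines a set by $a_E\le(h+1)^2\mu(E)/u\le a_E+1$. Every box $[t]\times[l]$ is a disjoint union of at most $(h+1)^2$ rectangles, which bounds the diameter. ∎

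## 3 Ranking with Unlabeled Instances

For a fixed estimate $\hat\eta$ of $\eta$, let
$$\operatorname{err}(\hat\eta)=\max_l\ \mathbf E_x\Big|\sum_{j\le l}\big(\hat\eta_j(x)-\eta_j(x)\big)\Big|.$$

**Theorem 1.** *Let $c$ be monotone and $0<\varepsilon,\delta\le1/2$. Given $\hat\eta$ and $O(\varepsilon^{-2}\log\frac1{\varepsilon\delta})$ unlabeled instances, one can compute a randomized ranking function $f$ such that, with probability at least $1-\delta$,*
$$R(f)-R^*\le\varepsilon+8\operatorname{err}(\hat\eta).$$
*The running time is $2^{O(\varepsilon^{-1}\log^5(1/\varepsilon))}$ times a polynomial in $k$, $\log(1/\delta)$ and the bit length of the numerical inputs. The implied constants are absolute.*

Errors need not converge uniformly over all ranking functions. The *set of attainable tables* does converge, however. Let $B_{t,l}$ be the indicator of $[t]\times[l]$ in $[T]\times[k]$. Let $\mathcal G$ consist of the functions $G=\sum g(t,l)B_{t,l}$ with $\sum|g(t,l)|\le1$, so that $\|\mu\|=\max_{G\in\mathcal G}\langle G,\mu\rangle$. Put
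$$\psi_G(x)=\max_{t\in[T]}\mathbf E[G(t,y)\mid x].$$
Then $\mathbf E\psi_G$ is the maximum of $\langle G,P_f\rangle$ over functions with scores in $[T]$.

**Lemma 4.** *There is an absolute constant $C$ such that, for all $T$ and $k$, with probability at least $1-\delta$,*
$$\sup_{G\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\psi_G(x_i)-\mathbf E\psi_G\Big|\le C\sqrt{\frac{\log(2/\delta)}n}.$$

*Proof.* Fix the sample and $0<u\le1$. Let $T'\in[u^{-2},2u^{-2})$ be a power of two.

First round the ratings to a set $Q$ of at most $T'$ values, applying Lemma 2 to the average of the $\eta(x_i)$. This changes $\psi_G(x)$ by at most
$$\sum_{t,l}|g(t,l)|\,\mathbf P(y\le l<\bar y\mid x).$$
This quantity lies in $[0,1]$ and has sample mean at most $u^2$, so its empirical $L^2$ norm is at most $u$.

Next round the first coordinate of $g$ to a set $Q'$ of at most $T'$ values, applying Lemma 2 to the first marginal of $|g|$. This changes $G$ by at most $u$ everywhere.

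The resulting function is determined by the array $(G(t,l))_{t\in Q',l\in Q}$, and is 1-Lipschitz in its entries for the maximum norm. Since we maximize over rows, we may identify $Q'$ with a final segment of $[T']$. The entries are tail sums of a signed measure of total variation at most 1. Apply Lemma 3, with both axes reversed, to its positive and negative parts. This gives an empirical $L^2$ cover of radius $6u$ and log-cardinality $O(u^{-1}\log^5(2/u))$.

By symmetrization and Dudley's inequality [22], the expected supremum is at most a constant times
$$n^{-1/2}\int_0^1\sqrt{u^{-1}\log^5(2/u)}\,du=O(n^{-1/2}).$$
Since $|\psi_G|\le1$, the bounded differences inequality completes the proof. ∎

*Proof of Theorem 1.* Replacing $\eta$ by $\hat\eta$ moves every table by at most $\operatorname{err}(\hat\eta)$. By Lemma 1, it suffices to treat $\eta=\hat\eta$. We obtain excess error $O(\varepsilon)$, which is enough after rescaling $\varepsilon$. Let $T$ be the least power of two exceeding $1/\varepsilon$. Take three samples of size $n=C'\varepsilon^{-2}\log\frac1{\varepsilon\delta}$. For large $C'$, the events below hold together with probability at least $1-\delta$.

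*Step 1: round the ratings.* By Lemma 4 with one score value, the first sample estimates the distribution function of $y$ within $\varepsilon$. Round the ratings to at most $T$ values by applying Lemma 2 to this estimate. Every table moves by at most $3\varepsilon$, so we may work with the rounded ratings.

*Step 2: choose a table.* The tables obtained by assigning the second sample fractionally to scores in $[T]$, with ratings distributed according to $\eta$, form a polytope $K$. Its support function at $G$ is the sample mean of $\psi_G$. Lemma 4 and the minimax theorem show that every population table with scores in $[T]$ is within $\varepsilon$ of $K$.

For each set in Lemma 3, with $u=\varepsilon$, use linear programming to find a point of $K$ in it, if there is one. Let $\hat P$ be the point of least error found. Then
$$R(\hat P)\le R^*+O(\varepsilon),\qquad\langle G,\hat P\rangle\le\mathbf E\psi_G+\varepsilon\quad(G\in\mathcal G).\tag{1}$$

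*Step 3: attain the table.* We mix cost-sensitive rules, as is done for confusion matrices in [16]. Run exponential weights [9] on the third sample, with the at most $2T^2$ experts $\pm B_{t,l}$. Let $G_j\in\mathcal G$ be their weighted average before round $j$, and set
$$f_j(x)=\arg\max_t\mathbf E[G_j(t,y)\mid x].$$
Let $E_j$ be the table with score $f_j(x_j)$ and rating law $\eta(x_j)$. Expert $B$ gains $\langle B,\hat P-E_j\rangle\in[-1,1]$. The average regret is $O(\sqrt{\log T/n})\le\varepsilon$.

Output $f$, which scores each instance with a uniformly random $f_j$. Given the past, $E_j$ has mean $P_{f_j}$. Apply Azuma's inequality to each expert and to the sequence $G_j$. Together with the regret bound, this gives
$$\|\hat P-P_f\|\le\frac1n\sum_j\langle G_j,\hat P-P_{f_j}\rangle+3\varepsilon\le4\varepsilon.$$
The last step uses (1) and $\langle G_j,P_{f_j}\rangle=\mathbf E\psi_{G_j}$. Lemma 1 finishes the proof. Step 2 dominates the running time. ∎

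## 4 Ranking a List with Small Relative Error

A ranking of a set $U$ of $n$ items is a bijection $U\to[n]$. The Kendall distance $d_K$ counts the pairs on which two rankings disagree.

**Definition 3 (Kemeny cost).** *Let $\rho$ be drawn from an explicit list of rankings with rational probabilities. The cost of $\sigma$ is $C(\sigma)=\mathbf E\,d_K(\sigma,\rho)$, and its minimum is $\operatorname{OPT}(U)$. For subsets of $U$, we use the restricted rankings.*

**Theorem 2.** *For $0<\varepsilon\le1/4$, a randomized algorithm finds, with probability at least $2/3$, a ranking of cost at most $(1+\varepsilon)\operatorname{OPT}$. Its running time is $2^{O(\varepsilon^{-1}\log^5(1/\varepsilon))}$ times a polynomial in the input size.*

Placing $i$ before $j$ costs $w(i,j)=\mathbf P(\rho(i)>\rho(j))$. By the triangle inequality, the best input ranking costs at most $2\operatorname{OPT}$. We will use the Diaconis–Graham inequality [7], $\sum_i|\sigma(i)-\rho(i)|\le2d_K(\sigma,\rho)$.

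Put $\Phi(U)=\operatorname{OPT}(U)+|U|$. This function is superadditive on disjoint sets. A *split* is an ordered partition $(U_1,U_2)$ of $U$. Its *excess* is the least cost of a ranking with $U_1$ before $U_2$, minus $\operatorname{OPT}(U)$.

The main lemma places a set $Z$ of items well, relative to an unknown placement of the others. Its error decreases as $1/m$ in the number of guesses, and is proportional to $|Z|$. The sampling step is Maurey's argument, used for bilinear optimization in [5].

We need the standard dyadic factorization of the sign matrix. For $T=2^h$, view $s\in[T]$ as a leaf of a binary tree with two coordinates at each internal node. Let $u_s$ be the 0–1 vector marking the left or right turn at each node on the path to $s$. If $J$ applies $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ at every node, then
$$\|u_s\|_2^2=h,\qquad\langle u_s,Ju_t\rangle=\operatorname{sgn}(t-s).\tag{2}$$

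For $\beta:U\to[T]$, let $C(\beta)$ be the mean cost of sorting by $\beta$ with ties broken at random.

**Lemma 5.** *There is a randomized procedure, polynomial in the input size, $T$ and $m$, that takes $Z\subseteq U$ and returns a map $Z\to[T]$ with the following property. Fix any $\beta^*:U\to[T]$, and let $\beta$ equal the output on $Z$ and $\beta^*$ elsewhere. Conditional on an event of probability at least $T^{-2m}$,*
$$\mathbf E\,C(\beta)\le C(\beta^*)+\frac{n^2}T+\frac{3n|Z|h^2}m.$$

*Proof.* Assume $z=|Z|>0$, and put $\bar\rho(i)=\lceil T\rho(i)/n\rceil$. For $x\in\mathbb R^{U\times[T]}$ define
$$\phi_\rho(x)=\sum_{i,s}x(i,s)\,u_{\bar\rho(i)}\otimes u_s,\qquad|x|^2=\mathbf E\|\phi_\rho(x)\|_2^2,$$
$$\kappa(x,x')=-\tfrac14\mathbf E\big\langle\phi_\rho(x),(J\otimes J)\phi_\rho(x')\big\rangle.$$
The form $\kappa$ is symmetric, and $|\kappa(x,x')|\le|x||x'|/4$. Coordinate vectors have seminorm $h$.

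Identify a map with the indicator of its graph. We have
$$C(\beta)=\tfrac12\tbinom n2+\tfrac14\sum_{i,j}\mathbf E\operatorname{sgn}(\rho(i)-\rho(j))\operatorname{sgn}(\beta(j)-\beta(i)).$$
Replacing $\rho$ by $\bar\rho$ affects at most $n^2/T$ ordered pairs. By (2), $C(\beta)$ is therefore within $n^2/(4T)$ of $\frac12\binom n2+\kappa(\beta,\beta)$.

Let $x^*$ be the indicator of $\beta^*$ and $y^*$ its restriction to $Z$. Sample $m$ items from $U$ and $m$ from $Z$, uniformly with replacement. Guess a value in $[T]$ uniformly for each draw, and condition on all guesses agreeing with $\beta^*$. This event has probability $T^{-2m}$ and is independent of the items drawn. Summing the guessed coordinate vectors, with weights $n/m$ and $z/m$ respectively, gives unbiased estimates $\hat x,\hat y$ with
$$\mathbf E|\hat x-x^*|^2\le n^2h^2/m,\qquad\mathbf E|\hat y-y^*|^2\le z^2h^2/m.$$

Over fractional assignments $y$ of $Z$ to $[T]$, minimize
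$$2\kappa(\hat x,y)+\frac nz|y-\hat y|^2.$$
This is a rational convex quadratic program, solvable in polynomial time [14]. Put $d=y-y^*$ for the minimizer $y$. Then
$$\begin{aligned}
\kappa(x^*+d,x^*+d)-\kappa(x^*,x^*)
&=2\kappa(\hat x,d)+2\kappa(x^*-\hat x,d)+\kappa(d,d)\\
&\le2\kappa(\hat x,d)+\frac z{4n}|x^*-\hat x|^2+\frac n{2z}|d|^2\\
&\le\frac z{4n}|x^*-\hat x|^2+\frac{2n}z|y^*-\hat y|^2.
\end{aligned}$$
The last line uses $|d|^2\le2|y-\hat y|^2+2|y^*-\hat y|^2$ and the feasibility of $y^*$. Its expectation is at most $3nzh^2/m$.

Finally, round $y$ independently for each item. This preserves the quadratic form in expectation, since $\kappa$ vanishes on pairs of coordinates belonging to one item. ∎

Separating ambiguous items from the rest is an idea from [12]. Here we only need to decide on which side of one cut an item lies, and few items are ambiguous in this sense.

**Lemma 6.** *For $n\ge2$ and $T=2^h\ge2$, a randomized procedure, polynomial in the input size, $T$ and $m$, returns with probability at least $T^{-2m}/4$ a split whose parts have size at least $n/4$ and whose excess is*
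$$O\big(n^2/T+\Phi(U)h^2/m\big).$$

*Proof.* Let $\sigma$ be optimal. Put $q_i(t)=\mathbf P(\rho(i)\le t)$ and $\Delta(t)=\sum_i|q_i(t)-\mathbf I_{\{\sigma(i)\le t\}}|$. Then
$$\sum_t\Delta(t)\le2\operatorname{OPT},\qquad w(i,j)\le1-q_i(t)+q_j(t).\tag{3}$$
The first inequality follows from Diaconis–Graham.

Suppose $q_i(t)\ge3/4$ and $\sigma(i)>t$. Moving $i$ to position $t+1$ passes $r=\sigma(i)-t-1$ items $j$. The cost changes by $\sum_j(2w(i,j)-1)\le2\Delta(t)-r/2$, and this change cannot be negative. Together with the symmetric argument, this gives
$$\begin{aligned}q_i(t)\ge\tfrac34&\ \Rightarrow\ \sigma(i)\le t+1+4\Delta(t),\\ q_i(t)\le\tfrac14&\ \Rightarrow\ \sigma(i)\ge t-4\Delta(t).\end{aligned}\tag{4}$$

Let $\pi$ be the best input ranking and $s=\lceil32(C(\pi)+n)/n\rceil\le65\Phi(U)/n$.

Suppose first that $n\ge216s$. Choose an integer $t\in[n/3,2n/3]$ uniformly; there are at least $n/4$ choices. By (3) and Markov's inequality, with probability at least $1/2$ both $\Delta(t-5s)$ and $\Delta(t+5s)$ are at most $s$. Assume this holds.

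Put $i$ in $U_1$ if $q_i(t-5s)\ge3/4$, and in $U_2$ if $q_i(t+5s)\le1/4$. By (4), these decisions agree with cutting $\sigma$ after position $t$. Let $Z$ be the set of remaining items. Each of them has $\sigma(i)\in(t-5s,t+5s]$, or contributes more than $1/4$ to one of $\Delta(t\pm5s)$. Hence $|Z|\le18s\le n/12$.

Define $\beta^*$ by dividing the positions of $\sigma$ on each side of the cut into $T/2$ consecutive intervals of size at most $\lceil2n/T\rceil$. Then $C(\beta^*)\le\operatorname{OPT}+n^2/T$. Apply Lemma 5, and put an item of $Z$ in $U_1$ exactly when its value is at most $T/2$. Both parts have at least $n/3-n/12=n/4$ items. The excess is at most $C(\beta)-\operatorname{OPT}$, which is non-negative. Markov's inequality now gives the claim.

If $n<216s$, take $t=\lfloor n/2\rfloor$, define $\beta^*$ as before, and apply Lemma 5 with $Z=U$. Sort by the output, break ties at random, and cut in the middle. Again $n|Z|=O(\Phi(U))$, so the same bound holds. ∎

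When $\Phi(U)$ is much smaller than $n^2$, no guessing is needed. The next lemma and its recursive use are due to Kenyon-Mathieu and Schudy [13]. We prove the form we need.

**Lemma 7.** *For $n\ge12$, one can draw in polynomial time a split with both parts of size at least $n/3$ and expected excess $O(\Phi(U)^{3/2}/n)$.*

*Proof.* Start from the best input ranking, and move single items as long as some move saves at least 1. Call the result $\pi$, and write $\pi[t]$ for the set of its first $t$ items. Return $U_1=\pi[t]$ for a uniform integer $t\in[n/3,2n/3]$.

Let $\sigma$ be optimal, so $d_K(\pi,\sigma)\le3\operatorname{OPT}$. Each item of $\pi[p]\setminus\sigma[p]$ forms a disagreeing pair with each item of $\sigma[p]\setminus\pi[p]$. Thus $|\pi[p]\triangle\sigma[p]|\le g:=2\sqrt{3\operatorname{OPT}}$ for all $p$. Let $Z=\pi[t]\triangle\sigma[t]$ and $z=|Z|\le g$. By Diaconis–Graham, $\mathbf Ez\le24\operatorname{OPT}/n$.

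Sort the items using the key $\pi(i)$ on $Z$ and $\sigma(i)$ elsewhere. This ranking respects the split. Let $b(i,S)$ be the cost of the pairs containing $i$ when its predecessors are $S\setminus\{i\}$. It changes by at most 1 when $S$ changes by one item.

The new predecessor set $S_i$ of $i\in Z$ differs from $\sigma[\pi(i)]$ in at most $z+1$ items. Local optimality gives $b(i,\pi[\pi(i)])\le b(i,\pi[\sigma(i)])+1$. Therefore
$$b(i,S_i)\le b(i,\sigma[\sigma(i)])+2g+z+2.$$
Sum over $Z$, allowing $z^2$ for pairs counted twice. The excess is at most $z(4g+2)$, and taking expectations proves the lemma. ∎

*Proof of Theorem 2.* Draw an arc $i\to j$ whenever $w(i,j)\le1/2$. The strongly connected components are linearly ordered, and this order minimizes the cost of every pair from different components. We can therefore treat the components separately.

In a component with $n\ge2$, every cut of an optimal ranking is crossed by a pair costing at least $1/2$. By (3), $\Delta(t)\ge1/2$ for $0<t<n$, so $\operatorname{OPT}\ge n/8$. It suffices to achieve additive error $O(\varepsilon\Phi)$ and then rescale $\varepsilon$.

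*Phase 1.* Split recursively by Lemma 7. Stop at a set $U$ when its best input ranking satisfies $C(\pi)+|U|\ge\varepsilon^2|U|^2$. Internal nodes have $\Phi(U)<\varepsilon^2|U|^2$, and hence $|U|>16$. Leaves have $\Phi(U)\ge\varepsilon^2|U|^2/2$.

Suppose the root $U_0$ is internal. For each node $V$, let $a_V\ge0$ be $\Phi(V)$ minus the values of $\Phi$ at its children. Then $\Phi(U)=\sum_{V\subseteq U}a_V$, summing over nodes, and $a_V\le9\varepsilon^2|V|^2$. The splits are balanced, so $\sum_{V\subseteq U}|V|^{3/2}=O(|U|^{3/2})$. Hölder's inequality gives
$$\frac{\Phi(U)^{3/2}}{|U|}\le\frac1{|U|}\Big(\sum_{V\subseteq U}\frac{a_V^{3/2}}{|V|^{3/4}}\Big)\Big(\sum_{V\subseteq U}|V|^{3/2}\Big)^{1/2}\le O(\varepsilon)\sum_{V\subseteq U}a_V\Big(\frac{|V|}{|U|}\Big)^{1/4}.$$
For fixed $V$, the sum over its ancestors $U$ is bounded by a geometric series. The expected total excess of Phase 1 is thus $O(\varepsilon\Phi(U_0))$.

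*Phase 2.* Let $U$ be a leaf. Set $\ell=\lceil\log_{4/3}\varepsilon^{-3}\rceil$, $h=\lceil4\log(1/\varepsilon)\rceil$, $T=2^h$ and $m=\lceil\ell h^2/\varepsilon\rceil$. Draw $4(\ell+1)T^{2m}$ splits by Lemma 6. Rank both parts of each split recursively, and keep the cheapest concatenation. At depth $\ell$, or on a set with at most one item, use any ranking.

Starting from $U$, follow the first split that meets the guarantee of Lemma 6 at each call. This involves at most $2^\ell$ splitting calls, each of which lacks such a split with probability at most $e^{-\ell-1}$. So all succeed with probability at least $1/2$.

In that case each level contributes excess $O(|U|^2/T+\Phi(U)h^2/m)$, by superadditivity. Sets at depth $\ell$ have size at most $\varepsilon^3|U|$, so ordering them arbitrarily costs at most $\varepsilon^3|U|^2$ in total. The output is therefore within $O(\varepsilon\Phi(U))$ of optimal. The number of calls is
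$$2^{O(\ell mh)}=2^{O(\varepsilon^{-1}\log^5(1/\varepsilon))}.$$

Repeat Phase 2 logarithmically many times in the input size and keep the best result, so that all leaves succeed with probability at least $5/6$. The final error is the sum of the Phase 1 excesses and the errors at the leaves. Markov's inequality for the former, summed over all components, completes the proof. ∎

## 5 Lower Bounds

We return to Definition 1. Let $A(v,v')=\sum_{l,m}(c(l,m)-c(m,l))v_lv'_m$, and call the rank of this skew form the *rank of the cost*. For $c_\alpha$, the leading $4\times4$ Pfaffian is proportional to $1+3^\alpha-4^\alpha$. So the rank is at least 4 whenever $k\ge4$ and $\alpha\ne1$.

**Theorem 3.** *Suppose $c$ has rank at least 4. There is a fixed $\eta$ on three instances for which any algorithm, even one that knows $\eta$, needs $\Omega(\varepsilon^{-2})$ examples as $\varepsilon\to0$ to achieve excess error $\varepsilon$ with probability $2/3$ under every marginal. The constant depends on $c$.*

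For running times, consider the *explicit problem*: given all probabilities $\mathbf P(x=i,y=l)$ on a finite space, find with probability $2/3$ an order of error at most $R^*+\varepsilon$. The randomized Exponential Time Hypothesis implies that 3-SAT with $m$ clauses has no randomized $2^{o(m)}$-time algorithm [11].

**Theorem 4.** *Assume the randomized Exponential Time Hypothesis. For an absolute constant $C$, the following running times are impossible, even when multiplied by a polynomial in the input size:*

*(a) $2^{O(\varepsilon^{-\gamma})}$ for the explicit problem, where $c$ is any fixed cost of rank $r$ with algebraic entries and $0<\gamma\le1-Cr^{-1/9}$;*

*(b) $2^{O(\varepsilon^{-1}/\log^C(1/\varepsilon))}$ for the explicit problem with cost $c_0$ and $k$ part of the input;*

*(c) $2^{O(\varepsilon^{-1}/\log^C(1/\varepsilon))}$ for $(1+\varepsilon)$-approximate Kemeny aggregation.*

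Suppose $\mathbf P(x=i,y=l)=v_i(l)/Z$, where $Z$ normalizes. Write $i\prec j$ when $i$ has the smaller score. Expanding Definition 1 gives
$$R(\prec)=\text{const}-\frac1{2Z^2}\sum_{i\prec j}A(v_i,v_j).\tag{5}$$
For a randomized $f$, the error is the mean of (5) over the order obtained by scoring each instance once and breaking ties at random. By Markov's inequality, Theorem 4 thus also applies to learners such as that of Theorem 1.

Leipold and Vallentin [15] encode feedback arc sets in sums of this kind, using a dimension proportional to the graph size. We need a far smaller dimension and a nearly lossless gap.

**Lemma 8.** *If $c$ has rank at least $2d+2$, there is $b>0$, depending only on $c$, with the following property. For any $p_i,q_i\in[-H,H]^d$ there are $v_i\in[\frac12,\frac32]^k$ with*
$$A(v_i,v_j)=(b/H)^2\big(\langle p_i,q_j\rangle-\langle p_j,q_i\rangle\big).$$
*For $c_0$ and $k=4d$, one may take $b=1/6$, with every $v_i$ summing to $k$.*

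*Proof.* On $\{v:A(\mathbf 1,v)=0\}$ the form has rank at least $2d$. Choose $e_1,\dots,e_d,f_1,\dots,f_d$ there with $A(e_s,f_t)=\mathbf I_{\{s=t\}}$ and $A(e_s,e_t)=A(f_s,f_t)=0$. For small $b$, set
$$v_i=\mathbf 1+\frac bH\sum_s(p_{is}e_s+q_{is}f_s).$$
For $c_0$, take $e_s=(1,-2,1,0)$ and $f_s=\frac12(0,1,-2,1)$ on the $s$th block of four ratings. ∎

*Proof of Theorem 3.* Apply Lemma 8 to $(p_i,q_i)=(1,0),(0,1),(-1,-1)$. This gives $A(v_1,v_2)=A(v_2,v_3)=A(v_3,v_1)=b^2$. For $0<\theta\le1$, multiply the three vectors by $2\pm\theta$, $2\mp\theta$ and $1$. The two resulting distributions have the same $\eta$ and Kullback–Leibler divergence $O(\theta^2)$.

By (5), violating the three preferences costs $4-\theta^2$, $2\mp\theta$ and $2\pm\theta$, in units of $b^2/Z^2$. The optimum is $2-\theta$ in both cases. Every order violates a preference, so the two excess errors of any ranking function sum to $\Omega(\theta)$. If $\theta$ is a large enough multiple of $\varepsilon$, a successful algorithm distinguishes the distributions. By Pinsker's inequality this takes $\Omega(\theta^{-2})$ examples. ∎

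The next lemma compares integers by inner products in low dimension. Its first step is the known bound on the approximate rank of the greater-than matrix [2]. Its second is a self-similar construction in the spirit of vertical curves in the Heisenberg group [3].

**Lemma 9.** *Let $h,N\ge1$, $L=\lceil\log(N+1)/h\rceil$ and $\Lambda=4\cdot400^L$. In randomized time polynomial in $N$ and $2^h$, one can find rational vectors $p_s,q_s$, $0\le s\le N$, of dimension $O(h^3)$ with entries $O(h\Lambda)$, such that*
$$G(s,j):=\langle p_s,q_j\rangle\in\begin{cases}[1,4\Lambda],&s\le j,\\ [-4\Lambda,-1],&s>j.\end{cases}$$

*Proof.* A scaled random sign matrix with $O(\xi^{-2}\log M)$ rows preserves all inner products of $M$ vectors within $\xi$ times the product of their norms, with probability at least $1/2$ [1]. Apply this with $\xi=1/(3h)$ to the vectors $u_a,Ju_a$ of (2), indexed by the digits in base $2^h$.

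Take $3/2$ times the skew part of the resulting approximation to $\operatorname{sgn}(a'-a)$. We obtain a skew matrix $F$ with $F(a,a')\in[1,2]$ for $a<a'$. It has a rational factorization of inner dimension $O(h^3)$ with entries $O(h)$.

Write $s$ with digits $s_0,\dots,s_{L-1}$, most significant first. With $\zeta=1/20$, put
$$\tau(s)=\sum_{l<l'}\zeta^{l+l'}F(s_l,s_{l'}),\qquad g(s,j)=\sum_{l,l'}\zeta^{l+l'}F(s_l,j_{l'})+\tau(s)-\tau(j).$$
The function $g$ is skew. Suppose $s<j$ first differ at digit $i$. All terms with $\min(l,l')<i$ cancel. The term $l=l'=i$ lies in $[\zeta^{2i},2\zeta^{2i}]$. The others have total absolute value at most $4((1-\zeta)^{-2}-1)\zeta^{2i}<\zeta^{2i}/2$.

Hence $\frac12\cdot400^{-L}\le g(s,j)\le3$. Take $G=1+\Lambda g$, which needs two more coordinates than $F$. ∎

**Lemma 10.** *Given a graph on $[N]$, $N\ge2$, of degree at most a constant $D$, and the vectors of Lemma 9, one can construct in polynomial time a matrix $M$ on $\Theta(N)$ items and a number $V_0$ such that*
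$$\max_\prec\sum_{i\prec j}M(i,j)=V_0-\operatorname{vc},$$
*where $\operatorname{vc}$ is the minimum size of a vertex cover. The matrix comes with a factorization of inner dimension $O(h^9)$ whose entries are bounded by $H=O(h^3\Lambda^7\log N)$.*

*Proof.* There are $N$ *markers* $1,\dots,N$, and one *movable item* for each vertex and each edge. A movable item has two preferred positions $a<b$ among the markers and an offset $o$. For vertex $u$, set $(a,b,o)=(u-1,u,-1)$. For an edge with endpoints $u<v$, set $(a,b,o)=(u,v,v-u)$. Let
$$K=4(D+2),\qquad B=K(4\Lambda)^3,\qquad W=\lceil4B^2(1+\ln N)\rceil.$$

*The weights.* For a movable item and $a\le m\le b$, consider the function $s\mapsto KG(s,a)G(s,m)G(s,b)$. Its sum over $(a,b]$ exceeds $o$ when $m=a$, and is below $o$ when $m=b$. So for some $m\in(a,b]$, a convex combination $w$ of the functions for $m-1$ and $m$ satisfies
$$\sum_{a<s\le b}w(s)=o,\qquad w\ge K\text{ on }[1,a]\cup(m,b],\qquad w\le-K\text{ on }(a,m)\cup(b,N].$$
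Also $|w|\le B$. Write $w(S)=\sum_{s\in S}w(s)$.

Set $M(s,s')=\frac W2G(s,s')$ for markers $s,s'$, and $M(s,i)=w_i(s)$ for movable $i$. Set $M(e,u)=1$ for every edge item $e$ and every vertex item $u$. All other entries are zero. These three blocks factor through the vectors of Lemma 9, their threefold tensor products, and one more coordinate. This gives the stated factorization.

*Disordered markers.* Fix an order with $I$ inverted pairs of markers. Relative to their value $V_1$ when sorted, the markers lose at least $WI$.

For a movable item $i$, let $S$ be the set of markers before it, and let $I_i$ count inverted marker pairs inside $(a,b]$. Put $X=|(a,m]\setminus S|$ and $Y=|S\cap[m,b]|$. Then $XY\le I_i$, and
$$w(S)\le w([a])-K|S\triangle[a]|+2BY,\qquad w(S)\le w([b])-K|S\triangle[b]|+2BX.$$
We claim that for some $t_i\in\{a,b\}$, with $d_i=\big||S|-t_i\big|$,
$$w(S)\le w([t_i])-\frac K2d_i+\frac{16B^2I_i}{K(b-a)}.\tag{6}$$
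This is immediate if $4BY\le K|S\triangle[a]|$ or $4BX\le K|S\triangle[b]|$. Otherwise $X+Y>K(b-a)/(4B)$. Then $\min(X,Y)\le8BI_i/(K(b-a))$, which again gives (6).

At most $D+1$ movable items share a value of $a$. Each inverted pair therefore contributes at most $(D+1)(1+\ln N)$ to $\sum_iI_i/(b_i-a_i)$. The last terms of (6) sum to at most $WI$, which the markers have already lost.

*Displaced movable items.* Suppose $e\prec u$ but $t_e>t_u$. Then $1\le t_e-t_u\le2\max(d_e,d_u)$. Charge the pair to its member with the larger displacement. Each position is preferred by at most $D+2$ items, so there are at most $2(D+2)\sum_id_i=\frac K2\sum_id_i$ such pairs.

The value of the order is consequently at most
$$V_1+\sum_iw_i([t_i])+\#\{(e,u):t_e\le t_u\}.\tag{7}$$
Conversely, every choice of the $t_i$ attains (7). Sort the markers, put $i$ after exactly $t_i$ of them, and put edge items before vertex items within each gap.

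*Vertex covers.* Write $t_u=u-1+\chi_u$ with $\chi_u\in\{0,1\}$. In (7), vertex $u$ contributes $w_u([a_u])-\chi_u$. An edge placed at its endpoint $v$ contributes $w_e([a_e])+N-a_e+\chi_v$, including its pairs with vertex items. After optimizing the edges, (7) equals
$$V_0-\sum_u\chi_u-\#\{\text{edges not covered by }\chi\},$$
where $V_0=V_1+\sum_iw_i([a_i])+\sum_e(N-a_e+1)$. The maximum of this expression is $V_0-\operatorname{vc}$. ∎

*Proof of Theorem 4.* Dinur's quasi-linear PCP [8] and the reductions of [18] give constants $D$ and $\theta>0$ with the following property. A 3-SAT formula with $m$ clauses maps in polynomial time to a number $\tau$ and a graph of degree at most $D$ on $N\le m\log^{O(1)}m$ vertices. Satisfiable formulas give $\operatorname{vc}\le\tau$, and the others give $\operatorname{vc}\ge\tau+\theta N$.

Apply Lemmas 10 and 8. By (5),
$$R(\prec)=\text{const}-\frac{b^2}{H^2Z^2}\sum_{i\prec j}M(i,j),\qquad Z=\Theta(kN).$$
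Take $\varepsilon$ between $1/8$ and $1/4$ of $\theta Nb^2/(HZ)^2$. If necessary, round the probabilities to rationals, changing every error by at most $\varepsilon/2$. An $\varepsilon$-optimal order then determines $\operatorname{vc}$ within $\theta N/2$, and so decides the formula. Moreover,
$$1/\varepsilon=O\big(b^{-2}k^2h^6\Lambda^{14}N\log^2N\big).$$

(a) Choose $h=\Theta(r^{1/9})$ small enough for Lemma 8 to apply. Since $\Lambda^{14}=O(N^{122/h})$, we have $1/\varepsilon=O(N^{1+126/h})$. For large $C$, the hypothesis gives $\gamma\le1-127/h$. The running time would be $2^{O(N^{1-1/h})}=2^{o(m)}$.

(b) Choose $h=\lceil\log(N+1)\rceil$. Then $\Lambda=1600$, $b=1/6$ and $k=O(\log^9N)$. Hence $1/\varepsilon\le m\log^{O(1)}m$, and for large $C$ the running time would again be $2^{o(m)}$.

(c) In (b), the $n=\Theta(N)$ instances are equally likely. Let $\rho$ sort them by independently drawn ratings, with ties broken at random. Then $R(\sigma)=\text{const}+n^{-2}\mathbf E\,d_K(\sigma,\rho)$. With high probability, $n^7$ draws of $\rho$ estimate all pairwise probabilities within $n^{-3}$. A $(1+\varepsilon)$-approximate Kemeny ranking of these draws has excess error at most $\varepsilon/2+n^{-3}\le\varepsilon$ for large $n$, so it decides the formula. ∎

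**Corollary 1.** *Assume the randomized Exponential Time Hypothesis, and let $\alpha\ge0$ be rational and not an odd integer. For every $\gamma<1$ there is a fixed $k$ for which the explicit problem with cost $c_\alpha$ cannot be solved in time $2^{O(\varepsilon^{-\gamma})}$ times a polynomial.*

*Proof.* By Theorem 4(a), it suffices to show that the rank is unbounded in $k$. Otherwise $\varphi(n)=\operatorname{sgn}(n)|n|^\alpha$ satisfies a nontrivial recurrence $\sum_{j=0}^ra_j\varphi(n+j)=0$ on $\mathbb Z$.

If $\alpha$ is not an integer, let $q$ be least with $\sum_ja_jj^q\ne0$. The left side is asymptotic to $\binom\alpha qn^{\alpha-q}\sum_ja_jj^q\ne0$, a contradiction.

If $\alpha$ is even, the polynomial $n^\alpha$ satisfies the recurrence, and so does $\varphi(n)-n^\alpha$. This difference vanishes for $n\ge1$, and hence everywhere. But it equals $-2$ at $n=-1$. ∎

## 6 Conclusion

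For monotone costs, $k$-partite ranking reduces to probability estimation without any transitivity assumption. The reduction uses $\tilde O(\varepsilon^{-2})$ unlabeled instances and time $2^{\tilde O(1/\varepsilon)}$, up to polynomial factors. The same time suffices for relative error $\varepsilon$ in Kemeny aggregation. Under the randomized Exponential Time Hypothesis, this exponent is essentially optimal for Kemeny aggregation and for the concordance error with unrestricted $k$.

Some cases are not settled here. Theorem 4(a) is informative only for costs of large rank, so it does not determine the exponent for a five-star scale. Theorem 2 handles tied ratings if each tie is charged one half, by replacing a tied list with two lists that break its ties in opposite ways. It gives no relative guarantee when ties are free or $\alpha>0$. Finally, one logarithmic factor separates Theorems 1 and 3.
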